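# Critical window and decay of 2-cycles in the assignment problem for correlated random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal permutation of the assignment problem with distances $d_{i,j}=R_{ij}+\lambda R_{ji}$, where the $R_{ij}$ are independent and uniform on $[0,1]$ and 1-cycles are forbidden. When $\lambda N\to t\in[-\infty,\infty)$, we prove that it is asymptotically uniform apart from a weight $q(t)^2$ for each 2-cycle, and we obtain the scaling function $q$ from a cavity equation. In this regime the assignment solves the traveling salesman problem with probability asymptotic to $e^{3/2-q^2/2}/N$. For fixed $\lambda\in[-1,0)$ we prove that the mean number of 2-cycles is $(1+\lambda/4)^{2N+o(N)}$.

---

Given distances $d_{i,j}$ between $N$ cities, the assignment problem (AP) asks for the permutation $\sigma^*$ that attains
$$D(AP)=\min_{\sigma\in S_N}\sum_{i=1}^N d_{i,\sigma(i)} .\tag{1}$$
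It can be solved in time $O(N^3)$. If only $N$-cycles are admitted it becomes the traveling salesman problem (TSP), which is NP-hard. If only 2-cycles are admitted it becomes simple matching. The cycles of $\sigma^*$ show which of the two a given instance resembles.

Esteve and Falceto [1] found numerically that the correlation between $d_{i,j}$ and $d_{j,i}$ decides this. Positive correlation produces a number of 2-cycles proportional to $N$. Negative correlation suppresses them exponentially, at a rate that they fitted. In a variant with finite diagonal [2] they proposed that the probability of a permutation depends only on its numbers of 1-cycles and 2-cycles. They also observed that, for negative correlation, the corresponding weights depend only on the product of $N$ and the correlation parameter.

The rigorous theory is mostly concerned with independent entries. If the diagonal is treated like the other entries, $\sigma^*$ is uniform by symmetry, and the comparison of the AP with the TSP starts from this fact [3, 4]. The cavity predictions of Mézard and Parisi [5] were established by Aldous [6] and, for other cost distributions, by Wästlund [7] and Salez [8]. Recent work determines the fluctuations of the optimal length [9]. These results do not describe the cycles once the symmetry is lost.

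Here we ask what fixes the weight of a 2-cycle. We answer this across the critical window of the transition, and we find the exponential rate of decay on its anticorrelated side.

The ensemble is that of [1]:
$$d_{i,j}=R_{ij}+\lambda R_{ji}\quad(i\ne j),\qquad d_{i,i}=\infty,\tag{2}$$
with $R_{ij}$ independent and uniform on $[0,1]$, and $-1\le\lambda<1$. The optimum is almost surely unique [10]. We write $p_k$ for the number of $k$-cycles, $n_c=\sum_kp_k$, and $P_k=\langle p_k\rangle$, where brackets denote expectation. Thus $P_N$ is the probability that the AP solves the TSP. Finally, $H_N=\sum_{k\le N}1/k$.

For real $t$, let $\phi(z)=\min(z/|t|,1)$ for $z>0$, read as $1$ if $t=0$, and let $\phi(z)=0$ for $z\le0$. Put $\Phi(z)=\int_0^z\phi$. Consider the cavity equation for a real random variable $X$,
$$G(x):=\mathbb P(X>x)=\exp\big(-\langle\Phi(x+X)\rangle\big).\tag{3}$$
Let $Z$ be the sum of two independent copies of $X$, and define
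$$q(t)=\langle (Z-t_-)_+\rangle,\qquad t_-=\max(-t,0),\qquad q(-\infty)=0.\tag{4}$$

**Theorem 1.** *For every real $t$, equation (3) has a solution, and $q(t)$ is finite and the same for all solutions. Moreover,*
$$\begin{aligned}q(t)&=1+t/4+o(t)&&(t\to0),\\ \log q(t)&=t/4+O(\sqrt{|t|})&&(t\to-\infty),\\ q(t)&\sim\kappa\sqrt t&&(t\to+\infty).\end{aligned}\tag{5}$$
*Here $\kappa$ is the value of $\langle Z_+\rangle$ when $\Phi(z)$ is replaced by $z_+^2/2$.*

The slope $1/4$ agrees with the one proposed in [2] for uniform entries. The next theorem gives the form that the ansatz of [2] takes when 1-cycles are forbidden, with the weight identified.

**Theorem 2.** *Let $\lambda N\to t\in[-\infty,\infty)$ and $q=q(t)$. Fix $m\ge0$. Uniformly over permutations $\sigma$ with no 1-cycle, exactly $m$ 2-cycles and at most $\log^2N$ cycles in all,*
$$N!\;\mathbb P(\sigma^*=\sigma)\longrightarrow e^{3/2-q^2/2}\,q^{2m},\tag{6}$$
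*with $0^0=1$. The number of 2-cycles is asymptotically Poisson, and*
$$P_2\to\frac{q^2}2,\qquad NP_N\to e^{3/2-q^2/2},\qquad \langle n_c\rangle=H_N-\frac32+\frac{q^2}2+o(1).\tag{7}$$
*If $\lambda\le0$, the fraction of links of $\sigma^*$ with $d_{i,j}\ge0$ converges in probability to $q$.*

The permutations in (6), taken over all $m$, carry asymptotically all the mass. Hence the law of $\sigma^*$ approaches, in total variation, the law on permutations without 1-cycles that is proportional to $q^{2p_2}$. The cases $t=0$ and $t=-\infty$ of (7) give the limits stated in [1] for $\lambda=0$ and for fixed $\lambda<0$.

**Theorem 3.** *For large $N$, uniformly in $-1\le\lambda\le-1/N$,*
$$\log P_2=2N\log(1+\lambda/4)+O\big((|\lambda|N)^{2/3}\log^2N\big).\tag{8}$$

For antisymmetric matrices this gives $P_2=\xi^{-N+o(N)}$ with $\xi=16/9$. The value $\xi=2.565$, fitted in [1] at sizes where 2-cycles can still be sampled, is therefore not the asymptotic one. For small $|\lambda|$ the main term of (8) is close to $\lambda N/2$, which matches the second line of (5).

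All three proofs use a bound on the dual variables, which we obtain by an expansion argument in the spirit of [4]. From now on $N$ is large, and $C$ denotes constants that may depend on an upper bound for $\lambda N$.

Put $\ell=\max(-\lambda,0)$ and replace $d_{i,j}$ by the cost $c_{ij}=d_{i,j}+\ell$. This does not change $\sigma^*$. We have $c_{ij}\ge R_{ij}\ge0$, different pairs $\{i,j\}$ are independent, and
$$c_{ij}+c_{ji}\ge2\ell .\tag{9}$$
The distribution function $F$ of a cost has density $F'(x)=\min(x/|\lambda|,1)$ on $[0,1]$. It is 1-Lipschitz, it satisfies $F(kx)\le k^2F(x)$ for $k\ge1$, and $F^{-1}(y)\le\sqrt{2|\lambda|y}+y$ for $y\le1/2$.

By linear programming duality, a permutation is optimal exactly when there are potentials with $u_i+v_j\le c_{ij}$ for all $i\ne j$ and with equality on its links. Choose such potentials for $\sigma^*$, and write $u_{(1)}\ge u_{(2)}\ge\cdots$ and $v_{(1)}\ge v_{(2)}\ge\cdots$ for their ordered values. Since $u_i+v_{\sigma^*(i)}\ge0$,
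$$u_{(r)}+v_{(N+1-r)}\ge0 .\tag{10}$$
We shift a constant from $u$ to $v$ so that $u_{(\lceil N/2\rceil)}=0$. Then $v_{(\lceil N/2\rceil)}\ge0$.

If $u_{(r)}+v_{(s)}>x$, all entries of some $r\times s$ block exceed $x$. When $\max(r,s)\ge2$, the off-diagonal entries of this block belong to at least $rs/4$ different pairs. Therefore
$$\mathbb P\big(u_{(r)}+v_{(s)}>x\big)\le\binom Nr\binom Ns e^{-rsF(x)/4}.\tag{11}$$
This has two consequences.

**(a)** *For fixed $\delta\in(0,1/2)$, with probability $1-O(e^{-N})$, at most $4\delta N$ potentials exceed $F^{-1}(20/(\delta N))$ in absolute value.*

**(b)** *If $1\le r\le N/4$ and $48\log N\le y\le N/2$, then with probability at least $1-e^{-ry/30}$, at most $4(r-1)$ potentials exceed $\eta=3F^{-1}(y/N)\log N$ in absolute value.*

For (a), use (11) with the indices $\lceil\delta N\rceil$ and $\lceil N/2\rceil$, in both orders. This controls the large potentials, and (10) then controls the very negative ones.

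For (b), put $x=F^{-1}(y/N)$. If $k\le N/4$, then (10) and (11) give
$$u_{(k)}-u_{(2k)}\le u_{(k)}+v_{(N+1-2k)}\le x$$
except with probability $N^{3k}e^{-ky/8}\le e^{-ky/16}$. The same holds with $u$ and $v$ exchanged. Also $u_{(\lceil N/4\rceil)}+v_{(\lceil N/4\rceil)}\le x$ except with probability $4^Ne^{-Ny/64}$. Adding these inequalities over $k=r,2r,4r,\dots$ gives $u_{(r)}+v_{(r)}\le\eta$. Both terms are non-negative, and (10) completes the proof.

We turn to Theorem 1, beginning with existence. Let $L=\sqrt{1+|t|}$. Uniformly in $t$, we have $\Phi(Lz)\ge z/2$ for $z\ge1$, and $\Phi(Lz)\le C(z+z^2)$ for $z\ge0$.

For $\theta>0$, keep the right side of (3) when $x<\theta$ and replace it by $0$ when $x\ge\theta$. This defines a continuous map of the probability laws on $[-\theta,\theta]$ into themselves, so Schauder's theorem gives a fixed point. If $\mu$ is a median of that fixed point, then
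$$G(x)\le e^{-G(x)\Phi(2x)},\qquad G(x)\le e^{-\Phi(x+\mu)/2}.\tag{12}$$
By the first inequality, any fixed positive lower bound on $G(x)$ forces $x\le CL$. In particular $\mu\le CL$. For large $\theta$ we thus have $\mu<\theta$, and the second inequality gives
$$\log2\le\langle\Phi(\mu+X)\rangle=\int_0^\infty G(z-\mu)\,d\Phi(z)\le\int_0^\infty\min\big(G(-\mu),e^{-s/2}\big)\,ds .$$
So $G(-\mu)$ is bounded below, and $-\mu\le CL$.

Now (12), together with $1-G(-x)\le\langle\Phi(X-x)\rangle$, shows that $X/L$ has exponential tails on both sides, uniformly in $t$ and $\theta$. Any weak limit as $\theta\to\infty$ therefore solves (3). The same estimates apply to every solution of (3). Each solution has the density $f=hG$, where $h(x)=\langle\phi(x+X)\rangle>0$. Since $-\log G(X)$ is a standard exponential variable,
$$\langle\Phi(Z)\rangle=1.\tag{13}$$

The connection with the finite problem is the following statement.

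**(c)** *If $\lambda N\to t\in\mathbb R$ and $X$ is any solution of (3), the empirical law of the numbers $Nc_{i\sigma^*(i)}$ converges weakly, in probability, to the density $\phi(z)\,\mathbb P(Z>z)$.*

We prove it by adapting Aldous's method [6]. Regard rows and columns as the $2N$ vertices of a bipartite graph with edge weights $Nc_{ij}$. We have $NF(z/N)\to\Phi(z)$. For fixed $K$, the probability that both $Nc_{ij}$ and $Nc_{ji}$ are below $K$ is $O(N^{-2})$. The usual exploration from one and from two random vertices then shows that the empirical law of neighbourhoods converges in probability to that of the Poisson weighted infinite tree. In this tree the weights $W$ from a vertex to its children form a Poisson process of intensity $\phi$.

By passing to subsequences, it suffices to treat a realization for which this convergence holds, and for which the bounds in (a) eventually hold for every rational $\delta$. Mark the edges of $\sigma^*$, and label each vertex by $N$ times its potential. These marks are tight by (a), so a further subsequence converges. The limit is the tree, with root $o$, a perfect matching $M$, and labels satisfying $U_a+U_b\le W_{ab}$ with equality on $M$. It is unimodular [11]. In particular, moving the root to its partner in a perfect matching preserves the law, and a property that holds almost surely at the root holds at every vertex.

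We add a second marking, by messages with
$$X_{a\to b}=\min_{b'\ne b}\,(W_{ab'}-X_{b'\to a}).$$
To construct it, place independent copies of $X$ on the edges pointing toward the root at a given depth, and propagate. Equation (3) makes these laws consistent as the depth grows. The result is unimodular, because the two sides of an edge, with their messages toward that edge, are independent and identically distributed. We take the two markings conditionally independent given the weighted tree. Their conditional laws do not depend on the root, so the joint law is again unimodular.

Let $m_1(a)<m_2(a)$ be the two smallest values of $W_{ab}-X_{b\to a}$. Call the neighbours that attain them the best and second best neighbours of $a$. The vertex $b$ is best for $a$ exactly when $W_{ab}<X_{a\to b}+X_{b\to a}$. This condition is symmetric, so it defines a perfect matching $M^*$. The weight of its edge at the root has the density in (c). It remains to show that $M=M^*$.

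Put $Y_a=(m_1(a)+m_2(a))/2$, which is integrable, and $g(a)=m_2(a)-m_1(a)>0$. Every edge satisfies
$$m_2(a)+m_1(b)\le W_{ab},\qquad m_1(a)+m_2(b)\le W_{ab},$$
with equalities on $M^*$. Hence $Y_a+Y_b\le W_{ab}$, and equality implies $g(a)=g(b)$. On an edge outside $M^*$, equality also implies that each endpoint is second best for the other.

If $b$ and $b^*$ are the partners of $o$ in $M$ and $M^*$, then
$$Y_b-Y_{b^*}\le W_{ob}-W_{ob^*}\le U_b-U_{b^*}.$$
Each outer expression is a difference of identically distributed variables, so the left one has mean zero. The right one has an integrable negative part. Truncating $U$ and using monotone convergence shows that it also has mean zero. Both inequalities are therefore equalities, and $Y_a+Y_b=W_{ab}$ holds on all of $M$.

Suppose that $b\ne b^*$. Follow $M^*$ and $M$ alternately from $a_0=o$, obtaining an infinite path $a_0,a_1,\dots$ on which $g$ is constant. By the preceding paragraphs, $a_{n+1}$ is always the best among the children of $a_n$. Let $x_n$ and $x_n+g_n$ be the two smallest values offered by those children. For even $n$ we have $g_n\ge g(a_n)=g(o)>0$.

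This has probability zero. Along the path of best children, the Poisson property makes $(x_n)$ a Markov chain with kernel $\phi(x+y)f(y)\,dy/h(x)$. Given the chain, the $g_n$ are independent, with
$$\mathbb P\big(g_n>\delta\mid (x_k)\big)=G(x_n+\delta)/G(x_n)<1 .$$
The chain is reversible for the finite measure $hf\,dx$, which is equivalent to its initial law $f\,dx$. By Poincaré recurrence, $(x_{2n})$ visits some bounded interval infinitely often. Hence $\inf_n g_{2n}=0$ almost surely, and (c) is proved.

Statement (c) determines $\mathbb P(Z>z)$ for $z>0$, so $q(t)$ does not depend on the solution chosen. It remains to prove (5).

We have $\Phi(z)=\langle(z-|t|R)_+\rangle$ with $R$ uniform on $[0,1]$. Subtracting (13) from (4) therefore gives, for either sign of $t$,
$$\tfrac12\mathbb P(Z>|t|)\le\frac{q(t)-1}{t}\le\tfrac12\mathbb P(Z>0).$$
By the uniform tail bounds, every limit of $X$ as $t\to0$ solves (3) with $t=0$. The only such solution is the logistic law [6], which is symmetric. Both bounds thus tend to $1/4$, and (13) gives $q(0)=1$.

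Likewise, every limit of $X/\sqrt t$ as $t\to+\infty$ solves (3) with $\Phi(z)=z_+^2/2$. That equation has a unique solution [8], which gives the third line of (5).

Finally, let $t\to-\infty$. Since $\Phi$ is 1-Lipschitz and $\langle|X|\rangle\le CL$, we have $\log G(x)=-\Phi(x)+O(\sqrt{|t|})$ uniformly in $x$. Also
$$q(t)=\int G(x)\,G(|t|-x)\,dx .$$
The convex function $\Phi(x)+\Phi(|t|-x)$ has minimum $|t|/4$, is 1-Lipschitz, and is at least $|x|-3|t|/2$. This gives the second line of (5) and completes Theorem 1.

We now prove Theorem 2 by a switching argument. Its last assertion follows from (c) when $t$ is finite. When $t=-\infty$ it follows from (a), because the bound there is $o(\ell)$.

Put
$$\alpha=\frac{\log^7N}{N},\qquad\varepsilon=N\alpha^2,\qquad \tau=F^{-1}(\alpha).$$
Call a link $(i,j)$ *cheap* if $c_{ij}\le\tau$ in the case $\lambda\le0$, and if $R_{ij}\le\tau$ in the case $\lambda>0$. The *state* of a pair is the list of its cheap links with their costs. A pair is empty, single or double according to the number of these links.

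If $\ell>\tau$, there are no double pairs, by (9). Otherwise $|\lambda|\le\tau\le2\alpha$, and every cheap link has $R_{ij}\le\tau$. In all cases a link is cheap with probability at most $2\alpha$, and a pair is double with probability at most $4\alpha^2$.

Let $\hat\sigma$ be the best permutation made of cheap links, when one exists. Apply (b) with $r=1$ and $y=\log^4N$. Since $F(2\eta)\le\alpha$, we obtain
$$\mathbb P(\hat\sigma\text{ exists and equals }\sigma^*)\ge1-e^{-(\log^4N)/30}.\tag{14}$$
Cycle counts now refer to $\hat\sigma$, and expectations involving it are restricted to its existence. Write $E_\sigma=\{\hat\sigma=\sigma\}$ and $w(\sigma)=\mathbb P(E_\sigma)$. The function $w$ depends only on the cycle type.

The event $E_\sigma$ survives the deletion of any cheap link outside $\sigma$. This lets us estimate probabilities conditional on it, although it is very rare.

**(d)** *Condition on $E_\sigma$. If a pair contains no link of $\sigma$, then any set of non-empty states has at most twice its unconditional probability, even given the states of all other pairs. If $(i,j)$ lies on a cycle of $\sigma$ of length at least 3, then $(j,i)$ is cheap with probability at most $C\alpha$.*

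The first assertion follows by comparison with the empty state, which has probability at least $1/2$. The second is trivial if $\ell>\tau$.

Suppose next that $\lambda\le0$ and $\ell\le\tau$. Given $c_{ij}=x\le\tau$, the variable $R_{ji}$ is uniform on an interval with right endpoint $1$. So $(j,i)$ is cheap with probability at most $\tau$. Deleting it bounds the probability conditional on $E_\sigma$ by $\tau/(1-\tau)$.

Suppose finally that $0<\lambda\le C/N$, and let $i'=\sigma^{-1}(i)\ne j$. Let $B$ be the event, depending on all variables except $R_{ji}$ and $R_{ii'}$, that $E_\sigma$ holds for some values of these two. Starting from such a configuration, apply the map $R\mapsto2\lambda+(1-2\lambda)R$ to $R_{ik}$ and $R_{ki}$ for every $k\notin\{i,i',j\}$. Then give $R_{ji}$ and $R_{ii'}$ arbitrary values above $\tau$.

No new cheap link appears, and the links of $\sigma$ stay cheap. The costs of $(i,j)$ and $(i',i)$ rise by at most $\lambda$. The cost of every other remaining cheap link at $i$ rises by at least $2\lambda(1-\tau)\ge\lambda$. Each permutation uses one link leaving $i$ and one entering it, so $E_\sigma$ still holds. Counting the Jacobian gives
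$$w(\sigma)\ge(1-\tau)^2(1-2\lambda)^{2N}\,\mathbb P(B).$$
Since $\mathbb P(E_\sigma,\,R_{ji}\le\tau)\le\tau\,\mathbb P(B)$, statement (d) follows.

Now let $i$ and $j$ lie on different cycles of $\sigma$, both of length at least 3. The permutation $\sigma'=(i\,j)\circ\sigma$ merges these two cycles. Let $I$ be the event that no directed path of one or two cheap links starts and ends in $\{i,j\}$.

On $I$, exchange the cheap entries of columns $i$ and $j$. For a city $k$ that sends no cheap link to $\{i,j\}$, nothing changes. Any other city $k$ receives no cheap link from $\{i,j\}$, and the operation exchanges the states of $\{k,i\}$ and $\{k,j\}$. It is therefore a measure-preserving involution of $I$. It also preserves the costs of corresponding permutations, so
$$\mathbb P(E_\sigma\cap I)=\mathbb P(E_{\sigma'}\cap I).$$

Neither $\sigma$ nor $\sigma'$ contains a path forbidden by $I$. Condition on either permutation and apply (d). There are $O(N)$ forbidden paths of length two whose pairs contain no link of the permutation, and each has probability $O(\alpha^2)$. There are $O(1)$ other forbidden paths. Each needs a cheap link outside the permutation, and so has probability $O(\alpha)$. Thus $I$ fails with conditional probability $O(\varepsilon)$, and $w(\sigma')=(1+O(\varepsilon))\,w(\sigma)$.

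Repeating the merger shows that, if $\sigma$ has $m$ 2-cycles and $n\ge1$ longer cycles,
$$w(\sigma)=w_m\,e^{O(n\varepsilon)},\tag{15}$$
where $w_m$ is the value for $n=1$.

To find the weight of the 2-cycles we prove that, for any function $\chi$ with $|\chi|\le1$,
$$2\langle p_2\,\chi(p_2-1)\rangle=q^2\langle\chi(p_2)\rangle+o(1).\tag{16}$$
If $\ell>\tau$, then $p_2=0$ and $q=0$. We may therefore assume $\ell\le\tau$.

Compare two experiments. In the first, the pair $\{1,2\}$ is double, with prescribed costs $c_{12}=x$ and $c_{21}=y$. In the second, the pairs $\{1,4\}$ and $\{2,3\}$ are single, with prescribed costs $c_{14}=x$ and $c_{23}=y$. Let $A_1(x,y)$ be the expectation of $\chi(p_2-1)$ in the first experiment, restricted to the event that $\hat\sigma$ uses both prescribed links. Define $A_2(x,y)$ in the same way for the second, with $\chi(p_2)$.

With probability $1-O(\varepsilon)$, there is no other cheap link inside $\{1,2,3,4\}$, and no outside city both sends a cheap link to this set and receives one from it. Conditional on this event, permuting the columns by $(1\,3)(2\,4)$ carries the first experiment to the second. When both prescribed links are used, it removes the cycle $(1\,2)$ and changes no other 2-cycle. Hence $A_1=A_2+O(\varepsilon)$.

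Let $\nu_2$ be the law of $(c_{12},c_{21})$ restricted to double pairs. Its mass is at most $4\alpha^2$, and $N^2\alpha^2\varepsilon\to0$. By symmetry, the left side of (16) is
$$N(N-1)\int A_1\,d\nu_2=N^2\int A_2\,d\nu_2+o(1).\tag{17}$$

The measure $\nu_2$ has density $1/(1-\lambda^2)$ on a region that differs from $[\ell,\tau]^2$ by area $O(\tau^3)$. Let $\nu$ be the law of $c_{12}$ restricted to the event that $(1,2)$ is the only cheap link of its pair. On $[0,\tau]$ it equals $F'(x)\,dx$ minus a measure of mass at most $4\alpha^2$. Define
$$\psi(x)=\min\big(N^{1/4},1/F'(x)\big)\quad\text{for }x\in[\ell,\tau],$$
and $\psi=0$ elsewhere. Then $\psi\nu$ differs from Lebesgue measure on $[\ell,\tau]$ by $O(N^{-5/4})$ in total variation. Consequently $\nu_2$ differs from $\psi\nu\otimes\psi\nu$ by $o(N^{-2})$.

We substitute this in (17) and use symmetry again. Up to a factor $1+O(1/N)$ and an error $o(1)$, the result is the expectation of $N^{-2}\chi(p_2)\sum\psi(c_e)\psi(c_{e'})$. The sum runs over ordered pairs of links of $\hat\sigma$ that belong to single pairs and have no city in common. The omitted pairs of links number $O(N\log^{14}N)$ on average, and $\psi^2\le N^{1/2}$. Thus (17) equals
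$$(1+o(1))\,\langle Q^2\chi(p_2)\rangle+o(1),\qquad Q=\frac1N\sum_i\psi(c_{i\hat\sigma(i)}).$$

It remains to see that $Q\to q$ in $L^2$. If $t=-\infty$, then $Q$ is the fraction of links with $d_{i,j}\ge0$, which we have already treated.

If $t$ is finite, the links with $Nc_{ij}\le\delta$ contribute at most $N^{-1}\sum_{i\ne j}\psi(c_{ij})\mathbf 1(Nc_{ij}\le\delta)$. Since $\psi F'\le1$, this sum has mean at most $\delta$ and variance $O(N^{-3/4})$. On the other links $\psi$ is uniformly bounded, and (c) applies. Letting $\delta\to0$ gives the limit
$$\int_{t_-}^\infty\frac1{\phi(z)}\,\phi(z)\,\mathbb P(Z>z)\,dz=q.$$
This proves (16). Taking $\chi=1$ gives $\langle p_2\rangle\to q^2/2$. Taking indicators gives $2(m+1)\mathbb P(p_2=m+1)=q^2\,\mathbb P(p_2=m)+o(1)$, so the limit law of $p_2$ is Poisson.

We can now assemble Theorem 2. Let $\beta_k$ be the proportion of $S_k$ with no cycle of length 1 or 2. The generating function $e^{-x-x^2/2}/(1-x)$ gives $\beta_k=e^{-3/2}+O(2^{-k})$, and $\beta_k$ is bounded below for $k\ge3$. The set $\mathcal D_m$ of permutations with no 1-cycle and $m$ 2-cycles has $N!\,\beta_{N-2m}/(2^mm!)$ elements.

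A uniform element of $S_k$ satisfies $\langle2^{n_c}\rangle=k+1$. Under the uniform law on $\mathcal D_m$, the number $n$ of longer cycles therefore satisfies $\langle2^n\rangle\le CN$. Summing (15) and using Jensen's inequality gives, for fixed $m$,
$$\mathbb P(p_2=m)=w_m\,|\mathcal D_m|\,\big(1+O(\varepsilon\log N)\big).$$
The Poisson limit now yields $N!\,w_m\to e^{3/2-q^2/2}q^{2m}$.

If $\sigma$ has at most $\log^2N$ cycles, its conjugacy class has at least $N!/N^{\log^2N}$ elements. By (14), $\mathbb P(\sigma^*=\sigma)$ and $w(\sigma)$ then differ by $o(1/N!)$. Together with (15), this proves (6), and summing (6) over the $N$-cycles gives the limit of $NP_N$.

For the number of cycles, put $k=N-2m$. The uniform mean of $n$ on $\mathcal D_m$ is
$$\sum_{j=3}^k\frac{\beta_{k-j}}{j\,\beta_k}=H_k-\frac32+O(1/k).$$
By the bound on $\langle2^n\rangle$, the factor in (15) changes this mean by $O(\varepsilon\log^2N)$. The conditional mean of $n$ is thus $H_N-3/2+o(1)$ for $m\le\sqrt N$, and $O(\log N)$ for every $m$. Markov's inequality gives $\mathbb P(p_2>\sqrt N)=O(N^{-1/2})$. Adding $\langle p_2\rangle$ and using (14) completes the proof.

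We come to Theorem 3, where cycle counts refer again to $\sigma^*$. Put $T=\ell N\ge1$ and $\Delta=T^{2/3}\log^2N$. By symmetry $P_2=\binom N2\mathbb P(A)$, where $A$ is the event that $(1\,2)$ is a cycle of $\sigma^*$. Powers of $N$ can be absorbed in $e^{O(\Delta)}$.

Let $S(x,y)=\mathbb P(c_{12}\ge x,\ c_{21}\ge y)$. This function is symmetric and non-increasing in each argument. It is the area of a section of a convex set, so it is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [12]. By (9), $S(z,z)=1-2F(z)$ for $z\le\ell$. In particular $S(\ell/2,\ell/2)=1-\ell/4$.

For the upper bound, apply (b) with $r=\lceil T^{2/3}\rceil$ and $y=90T^{1/3}+48\log N$. Then $1/N\le\eta=O(\Delta/N)$. The exceptional probability is at most $e^{-3T}$, which is smaller than $(1-\ell/4)^{2N}$.

Outside the exceptional event, all but at most $4r$ of the cities $k\ge3$ have $|u_k|,|v_k|\le\eta$. For these cities and for $i=1,2$,
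$$c_{ik}\ge u_i-\eta,\qquad c_{ki}\ge v_i-\eta .$$
On $A$ we have $u_1+v_2=c_{12}$ and $u_2+v_1=c_{21}$. These four potentials therefore lie in $[-3,3]$, and by (9) their sum is at least $2\ell$.

Round $u_i-\eta$ and $v_i-\eta$ down to multiples $x_i$ and $y_i$ of $1/N$. The average of the four rounded numbers is at least $z=\ell/2-2\eta$. Log-concavity, symmetry and monotonicity give
$$S(x_1,y_1)\,S(x_2,y_2)\le S(z,z)^2\le(1-\ell/4+4\eta)^2 .$$
There are $O(N^4)$ choices of the rounded numbers, and at most $N^{4r}$ choices of $4r$ cities to discard. The pairs $\{i,k\}$ are independent, so
$$\mathbb P(A)\le e^{-3T}+CN^{4r+4}(1-\ell/4+4\eta)^{2(N-2-4r)}\le(1-\ell/4)^{2N}e^{O(\Delta)} .$$

For the lower bound, first solve the problem on the cities $3,\dots,N$. By (b) with $r=1$ and $y=48\log N$, with probability at least $1/2$ all its potentials are at most $\eta=O(\Delta/N)$ in absolute value. Put $z=\ell/2+1/N$. Independently of that problem, require
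$$R_{12},R_{21}\le2/N,\qquad c_{ik},c_{ki}\ge z+\eta\quad(i=1,2,\ k\ge3).$$
Then $c_{12},c_{21}\le2z$. The values $v_1=v_2=z$, $u_1=c_{12}-z$ and $u_2=c_{21}-z$ extend the potentials to all cities, and they certify that adding the cycle $(1\,2)$ is optimal. Hence
$$\mathbb P(A)\ge\frac2{N^2}\Big(1-\frac\ell4-2\eta-\frac2N\Big)^{2N}=(1-\ell/4)^{2N}e^{-O(\Delta)} ,$$
and (8) is proved. In this construction the 2-cycle appears because its two cities are unusually far from all the others. The upper bound shows that, for fixed $\lambda<0$, no other mechanism has a better exponential rate.

In conclusion, for uniform entries the transition of [1] takes place in a window of width $1/N$. Inside this window, and on its whole anticorrelated side, the limiting law of the optimal permutation is determined by the single number $q$. For $\lambda\le0$ the weight of a 2-cycle is the square of the limiting fraction of non-negative distances in the optimal solution. For fixed $\lambda<0$ the mean number of 2-cycles decays with base $(1+\lambda/4)^{-2}$.

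We have not proved the exponentially small corrections to equiprobability proposed in [1], and our comparison (15) has only polynomial accuracy. When $|\lambda|N$ tends to infinity no faster than $\log^6N$, with $\lambda<0$, we obtain $P_2\to0$ but not its rate. Fixed positive $\lambda$ lies outside these results.

**References and notes**

[1] J. G. Esteve and F. Falceto, *Phase transition in the assignment problem for random matrices*, arXiv:cs/0511107.

[2] J. G. Esteve and F. Falceto, *On the number of k-cycles in the assignment problem for random matrices*, arXiv:0803.4096.

[3] R. M. Karp, SIAM J. Comput. **8** (1979) 561.

[4] A. Frieze and G. B. Sorkin, SIAM J. Comput. **36** (2007) 1435.

[5] M. Mézard and G. Parisi, J. Physique Lett. **46** (1985) L771.

[6] D. J. Aldous, *The ζ(2) limit in the random assignment problem*, Random Struct. Algorithms **18** (2001) 381. The messages on the tree, and the comparison of their matching with an arbitrary invariant one, come from this paper. The use of messages to form dual variables is familiar from the study of belief propagation.

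[7] J. Wästlund, *Replica symmetry of the minimum matching*, Ann. of Math. **175** (2012) 1061.

[8] J. Salez, *The Mézard–Parisi equation for matchings in pseudo-dimension d > 1*, Electron. Commun. Probab. **20** (2015). We use the theorem that $\mathbb P(X>x)=\exp(-\langle(x+X)_+^d\rangle)$ has a unique solution for $d>1$. The factor $1/2$ in our equation is removed by scaling.

[9] J. Wästlund, arXiv:2602.07563; G. Mordant, arXiv:2608.05123.

[10] For $|\lambda|<1$ the off-diagonal entries have a joint density. For $\lambda=-1$, two permutations can tie with positive probability only if they share all cycles of length at least 3, and then each has at least two 2-cycles. Two 2-cycles have total length zero, so they are almost surely beaten by one orientation of a 4-cycle on the same cities.

[11] D. Aldous and R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab. **12** (2007) 1454.

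[12] A. Prékopa, Acta Sci. Math. (Szeged) **34** (1973) 335.
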